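\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=25mm]{geometry}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\ox}{\otimes}
\newcommand{\ve}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\begin{document}

\title{\textbf{Lower Bounds on the Size of Semidefinite Programs\\ and their Applications to Converse Bounds for Quantum Channels}}
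\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fang and Fawzi used the geometric R\'enyi divergence to bound channel capacities by semidefinite programs (SDPs). We study how far such bounds can be improved by any SDP whose constraints are jointly affine in the Choi matrix and the variables. We exhibit a random measurement channel, with input dimension $d^2$ and output dimension $d$, whose classical capacity tends to zero. On this channel the geometric bound is at least $(1-o(1))\log d$, and a tailored SDP of polynomial size gives $(\frac12+o(1))\log d$ with high probability. The constant $\frac12$ is optimal: for fixed $\ve>0$ and large $d$, every SDP converse of size at most $\exp(d^{\ve/8})$, on one or on many uses, gives at least $(\frac12-\ve)\log d$ per use with high probability. For private communication, we show that every SDP of this size that dominates the geometric bounds is at least $(\frac12-\ve)\log d$ on some entanglement-breaking channel with input dimension $d$ and output dimension $O(d^3)$. Both results are unconditional. They rest on a decomposition of smoothed positive matrix functions into nearly low-degree squares, with an exponentially small remainder.
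\end{abstract}

\section{Introduction}

The classical capacity $C(\cN)$ of a quantum channel is the regularization of its Holevo information $\chi(\cN)$. The regularization cannot be dropped~\cite{Has09}, and it can change the value by an unbounded amount~\cite{Wan26}. In practice one therefore relies on upper bounds that can be computed, and many of these are semidefinite programs (SDPs).

Fang and Fawzi~\cite{FF21a} set out four criteria for such a bound: it should be single-letter, computable, general and a strong converse. They met these criteria with the geometric R\'enyi divergence. Their work suggests three ways to go further.
\begin{itemize}
\item \textbf{A smaller divergence.} The divergence $D^\#_\alpha$ of~\cite{FF21b} is semidefinite representable and is at most the geometric one.
\item \textbf{Longer blocks.} One may evaluate a bound on $\cN^{\ox n}$ and divide by $n$, as in~\cite{FST22}.
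\item \textbf{Larger sets of useless maps.} Appendix~B of~\cite{FF21a} proposes a hierarchy of such sets for classical communication, at a cost exponential in the level. For private communication, the bounds of~\cite{FF21a} are given as SDPs only when $|A||B|\le 6$, and one would like a semidefinite substitute in higher dimensions.
\end{itemize}
All three lead to another SDP. This paper proves a limit that applies to all of them at once, and equally to SDPs that have nothing to do with divergences.

\subsection{Main contributions}

We call a function of a channel \emph{semidefinite of size $s$} if its sublevel sets are described by linear matrix inequalities of total size $s$ in the Choi matrix and auxiliary variables (Definition~\ref{def:sdp}). The coefficients are arbitrary, and no symmetry is assumed.

\paragraph{Classical communication.}
We define a random measurement channel $\cN_G$ with input dimension $d^2$ and output dimension $d$. For this channel we determine, to leading order, the best converse that a polynomial-size SDP can give. Allowing stretched-exponential size changes the answer very little (Table~\ref{tab}). The channel is entanglement breaking, so the obstacle is unrelated to regularization.

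\begin{table}[h]
\centering
\begin{tabular}{l|l}
\toprule
Quantity & Value on $\cN_G$\\
\midrule
Geometric bound $\widehat\Upsilon_\alpha$ of~\cite{FF21a} & $\ge\log d-O(\log\log d)$\\
A semidefinite converse of size $O(d^3)$ & $\le\frac12\log d+O(\log\log d)$\\
Any semidefinite converse of size $\exp(d^{\ve/8})$ & $\ge(\frac12-\ve)\log d$\\
Classical capacity & $\le1/\log d$\\
\bottomrule
\end{tabular}
\caption{\small Summary of Theorem~\ref{thm:classical}, for fixed $\ve$ and large $d$. The second and third rows hold with high probability over $G$. The trivial upper bound is $\log d$.}
\label{tab}
\end{table}

\paragraph{Private communication.}
The private-capacity bounds of~\cite{FF21a} vanish on entanglement-breaking channels. We show that every semidefinite function of size $\exp(d^{\ve/8})$ that dominates one of them is at least $(\frac12-\ve)\log d$ on some entanglement-breaking channel with input dimension $d$ and output dimension $d^2(d+1)$ (Theorem~\ref{thm:private}). This result concerns those particular bounds, and not every converse on the private capacity.

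\paragraph{Technical tool.}
Both results follow from a criterion that does not mention channels (Theorem~\ref{thm:tech}). Roughly, suppose that a violation of a quadratic inequality can be planted in a Gaussian instance, survives a little noise, and is invisible to polynomials of low degree. Then no small SDP certifies the inequality on nearly all instances.

\paragraph{Earlier work.}
Hardness results for the Holevo information and the minimum output entropy~\cite{BS07,HM13} limit all algorithms, but only under complexity assumptions. Unconditional lower bounds on the size of SDPs were proved by Lee, Raghavendra and Steurer~\cite{LRS15}. Their bounds are stretched exponential for exact descriptions of the cut polytope, and quasi-polynomial for constant-factor approximation of constraint satisfaction problems. Harrow, Natarajan and Wu~\cite{HNW19} deduced quasi-polynomial bounds for separable states. Fawzi~\cite{Faw21} showed that the separable set has no exact semidefinite representation beyond dimension $3\times2$. We are not aware of an earlier lower bound on the size of general semidefinite converses for a channel capacity.

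\section{Preliminaries}

We write $\log$ for the binary logarithm and $\ln$ for the natural one. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Channels are identified with their Choi matrices. A standard complex Gaussian variable $\xi$ has $\EE|\xi|^2=1$. We regard $\sqrt2(\operatorname{Re}\xi,\operatorname{Im}\xi)$ as a standard Gaussian vector in $\RR^2$.

We use standard facts on nets, Gaussian concentration and norms of Gaussian matrices~\cite{Ver18}. In particular, the unit sphere of $\CC^d$ has a $\delta$-net with at most $(1+2/\delta)^{2d}$ points. Two independent uniform unit vectors in $\CC^d$ satisfy
\begin{equation}\label{eq:overlap}
\EE|\langle\psi,\psi'\rangle|^{2j}=\binom{d+j-1}{j}^{-1}\le\frac{j!}{d^j}.
\end{equation}

\subsubsection*{Semidefinite representations}

\begin{definition}\label{def:sdp}
A set $\cK$ has a semidefinite representation of size $s$ if
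\[
\cK=\{J\mid\exists u:\ (J,u)\in\cW,\ \cA(J,u)\ge0\},
\]
where $\cW$ is an affine subspace and $\cA$ is an affine map into the $s\times s$ Hermitian matrices. A function $f$ on the channels from $A$ to $B$ is \emph{semidefinite of size $s$} if, for every $R\in\RR$, some set $\cK_R$ with a representation of size at most $s$ satisfies
\[
\{f<R\}\subseteq\cK_R\subseteq\{f\le R\}.
\]
If also $f\ge C$, we call $f$ a \emph{semidefinite converse}.
\end{definition}

Several matrix inequalities are combined by a direct sum, and linear equations are free. The definition covers every continuous, strictly increasing function of the value of a minimization SDP whose constraints are jointly affine in $J$ and the variables. For example, $\widehat\Upsilon_\alpha$ with $\alpha=1+2^{-\ell}$ is a semidefinite converse of size $O((\ell+1)|A||B|)$.

A \emph{factorization of size $r$} of a function $S(a,b)$ is an identity $S(a,b)=\Tr P(a)Q(b)$, where $P$ and $Q$ are Borel maps into the positive semidefinite $r\times r$ matrices. The following lemma is the usual factorization theorem~\cite{Yan91,GPT13,FMP15}.

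\begin{lemma}\label{lem:fact}
Let $\cK$ have a representation of size $s$. Let $(J_a)$ be a semialgebraic family of points of $\cK$, and let $(\phi_b)$ be a semialgebraic family of affine functions that are nonnegative on $\cK$. Then $\phi_b(J_a)$ has a factorization of size $s+1$.
\end{lemma}
\begin{proof}
Let $V$ be the range of a feasible matrix $\cA(J,u)$ of largest rank. By convexity, $V$ contains the range of every feasible matrix. Add to $\cW$ the linear equations saying that $\cA(J,u)$ is supported on $V$. The representation is now strictly feasible on $V$. Strong duality gives $Q_b\ge0$ and $c_b\ge0$ such that $\phi_b(J)=\Tr Q_b\cA(J,u)+c_b$ on $\cW$. Choose $u_a$ feasible for $J_a$, and put $P(a)=\cA(J_a,u_a)\oplus1$ and $Q(b)=Q_b\oplus c_b$. These choices can be made semialgebraically~\cite[Ch.~6]{vdD98}, so they are Borel.
\end{proof}

\subsubsection*{Gaussian space}

Let $\gamma$ be the standard Gaussian measure on $\RR^N$, and let $h_\beta$ be the orthonormal Hermite polynomials. For a matrix-valued function $F$, let $F_j$ be its Hermite component of degree $j$, and put $\|F\|_p=(\EE_{g\sim\gamma}\|F(g)\|_F^p)^{1/p}$. The Ornstein--Uhlenbeck semigroup is
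\[
T_tF(g)=\EE_{g'\sim\gamma}F\big(e^{-t}g+\sqrt{1-e^{-2t}}\,g'\big)=\sum_je^{-tj}F_j(g).
\]
It preserves expectations and positivity, and it contracts every $\|\cdot\|_p$. Nelson's hypercontractive inequality~\cite{Nel73} gives
\begin{equation}\label{eq:hyper}
\|T_tF\|_{1+e^{2t}}\le\|F\|_2,\qquad \|F_j\|_p\le(p-1)^{j/2}\|F_j\|_2\quad(p\ge2).
\end{equation}
The matrix case follows from the scalar one because $\|T_tF\|_F\le T_t\|F\|_F$ pointwise. We also use Maurey's concentration inequality~\cite{Mau91}: every Borel set $\cG_0$ satisfies
\begin{equation}\label{eq:maurey}
\gamma(\cG_0)\,\gamma\{g\mid\operatorname{dist}(g,\cG_0)\ge t\}\le e^{-t^2/4}.
\end{equation}

\section{Planted models and semidefinite factorizations}

\subsection{Definitions and key properties}

\begin{definition}\label{def:hidden}
A \emph{planted model} is a random parameter $x$ together with probability measures $\nu_x$ on $\RR^N$, such that each $\widehat\nu_x(\beta)=\int h_\beta\,d\nu_x$ is a bounded Borel function of $x$. Put
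\[
\kappa_j(x,x')=\sum_{|\beta|=j}\widehat\nu_x(\beta)\,\widehat\nu_{x'}(\beta).
\]
The model is \emph{$\Lambda$-hidden} if, for independent $x$ and $x'$,
\[
\EE|\kappa_j(x,x')|\le(j/\Lambda)^{j/2}\qquad\text{for all }j\ge1.
\]
\end{definition}

Without the absolute value, the left side is the squared norm of the degree-$j$ part of the likelihood ratio. This is the quantity studied by the low-degree method in statistics~\cite{HKP17,KWB19}.

\begin{theorem}[Main technical results]\label{thm:tech}\mbox{}
\begin{enumerate}
\item (Decomposition into squares): Let $P$ be a Borel map from $\RR^N$ to the $r\times r$ matrices with $0\le P\le I$. Let $\delta>0$, and let $\ell\ge1$ be an integer. Then
\begin{equation}\label{eq:decomp}
T_{3\ell^2\delta}P=\sum_iT_{t_i}\big[(T_\delta B_i)^2\big]+E,\qquad\EE\Tr E\le re^{-\ell},
\end{equation}
where the sum has at most $\ell$ terms, $t_i\ge0$, and the matrix functions $B_i$ and $E$ lie between $0$ and $I$.

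\item (Obstruction to small factorizations): Let $L\ge1$ be an integer and $\tau\in(0,1]$. Consider a $\Lambda$-hidden planted model with $\Lambda\ge2\cdot10^{11}L^7/\tau^3$. Let
\[
S(g,x)=\sum_{|\beta|\le2}c_\beta(x)h_\beta(g),\qquad\sum_\beta\sup_x|c_\beta(x)|\le e^L,
\]
with Borel coefficients. Let $\cG$ be a Borel set with $\gamma(\cG)\ge1-e^{-20L}$. Suppose that the restriction of $S$ to $g\in\cG$ is at most $e^L$ and has a factorization of size $r\le e^L$. Then
\begin{equation}\label{eq:planted}
\EE_x\int T_\tau S(\cdot,x)\,d\nu_x\ge-1.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The use of entropy to approximate a positive matrix function by a low-degree square is due to~\cite{LRS15}. There the degree is polynomial in the inverse error. In Item~1 we first smooth the function, and this lets us remove squares \emph{from below}. The remainder stays positive, so the step can be repeated, and the degree becomes polylogarithmic in the inverse error. Decompositions with very small error play a similar role for linear programs in~\cite{KMR17}.

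Item~2 pairs a factorization with a truncated planted density. This idea comes from pseudo-calibration~\cite{BHK19,HKP17}, and it was applied to linear programs in~\cite{BR20}. No sum-of-squares lower bound is needed as an input here.
\end{remark}

\subsection{Detailed proofs}

\begin{lemma}[Entropy and variance]\label{lem:entropy}
Let $X$ be a bounded random positive semidefinite matrix with mean $\bar X$. Then
\[
\Tr\big[\bar X-(\EE\sqrt X)^2\big]\le\EE\Tr X\ln X-\Tr\bar X\ln\bar X.
\]
\end{lemma}
\begin{proof}
For $a\ge0$ and $b>0$ we have $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, because $\ln t\le t-1$. Almost surely $X$ is supported on the support of $\bar X$. Expanding in the eigenbases of both matrices gives
\[
\Tr[X\ln X-X\ln\bar X-X+\bar X]\ge\big\|\sqrt X-\sqrt{\bar X}\big\|_F^2.
\]
Take expectations. The mean minimizes the mean square distance, so the right side is at least $\EE\|\sqrt X-\EE\sqrt X\|_F^2=\Tr[\bar X-(\EE\sqrt X)^2]$.
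\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tech}, Item 1]
For a matrix function $0\le F\le I$, define its mass $w(F)=\frac1r\EE\Tr F$ and put $\Phi(F)=\frac1r\EE\Tr F\ln F$. Jensen's inequality gives $w(F)\ln w(F)\le\Phi(F)\le0$.

Suppose that $w=w(F)>e^{-\ell}$. All the functions $T_{i\delta}F$ have mass $w$, so $\Phi(T_{i\delta}F)\in[-\ell w,0]$. Hence some $i\in\{0,\dots,3\ell-1\}$ satisfies
\[
\Phi(T_{i\delta}F)-\Phi(T_{(i+1)\delta}F)\le w/3.
\]
Put $B=(T_{i\delta}F)^{1/2}$ and $F'=T_\delta(B^2)-(T_\delta B)^2$. At each point $F'$ is the variance of a random Hermitian matrix, so $0\le F'\le I$. Apply Lemma~\ref{lem:entropy} at each point to the average that defines $T_\delta$, and integrate. This gives
\[
T_{(i+1)\delta}F=(T_\delta B)^2+F',\qquad w(F')\le w/3.
\]

Start with $F=P$, and repeat this step on the remainder until its mass is at most $e^{-\ell}$. There are at most $\ell$ rounds, each using time at most $3\ell\delta$. Applying the semigroup for the unused time gives~\eqref{eq:decomp}.
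\end{proof}

The next lemma is a variant of the rescaling in~\cite{BDP15}.

\begin{lemma}[Rescaling]\label{lem:scale}
If $S\le M$ has a factorization of size $r$, then it has one of size $r$ with $P\le I$ and $\Tr Q\le rM$.
\end{lemma}
\begin{proof}
We may assume that $S\ne0$. Compress all $P(a)$ to the span of the ranges of the $Q(b)$. A finite sum of the $Q(b)$ is positive definite there, so the $P(a)$ are now bounded. Next compress all $Q(b)$ to the span of the ranges of the $P(a)$. Neither step changes $S$.

Let $P_0$ maximize the determinant over the closed convex hull of the $P(a)$. It is positive definite, and after a congruence we may assume that $P_0=I$. First-order optimality gives $\Tr P(a)\le r$. Also $\Tr Q(b)=\Tr P_0Q(b)\le M$. Replace $(P,Q)$ by $(P/r,rQ)$ and pad with zeros.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tech}, Item 2]
By Lemma~\ref{lem:scale} we may assume that $0\le P(g)\le I$ and $\|Q(x)\|_F\le e^{2L}$. Set $P=0$ outside $\cG$, so that $\Tr P(g)Q(x)=1_{\cG}(g)S(g,x)$ everywhere. Put
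\[
\ell=10L,\qquad\delta=\frac{\tau}{3\ell^2},\qquad k=\Big\lceil\frac{2\ell}{\delta}\Big\rceil,\qquad p=1+\frac\delta2,\qquad p'=1+\frac2\delta.
\]
The exponents $p$ and $p'$ are conjugate, and $128k/\delta^2\le384\ell/\delta^3\le\Lambda$.

\medskip\noindent\textit{Step One: the truncated density.}
Let $\lambda_x=\sum_{|\beta|\le2k}\widehat\nu_x(\beta)h_\beta$. Then $\int F\lambda_x\,d\gamma=\int F\,d\nu_x$ for every polynomial $F$ of degree at most $2k$. For a scalar or matrix function $Y(x)$ with $\|Y(x)\|_F\le y$, define $\mu^Y(g)=\EE_x[\lambda_x(g)Y(x)]$. Its components of degree $j\le2k$ satisfy
\[
\|\mu^Y_j\|_2^2=\EE\big[\kappa_j(x,x')\Tr Y(x)^\dagger Y(x')\big]\le y^2(2k/\Lambda)^{j/2}\le y^2(\delta/8)^j.
\]
By~\eqref{eq:hyper},
\begin{equation}\label{eq:mu}
\|\mu^Y\|_2\le\|\mu^Y\|_{p'}\le y\sum_j(2/\delta)^{j/2}(\delta/8)^{j/2}\le2y.
\end{equation}
Define $\Psi(F)=\EE_g\Tr[F(g)\mu^Q(g)]$. H\"older's inequality gives
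\begin{equation}\label{eq:psi}
|\Psi(F)|\le2e^{2L}\|F\|_p.
\end{equation}
If $F$ is a matrix polynomial of degree at most $2k$ that is positive semidefinite everywhere, then
\begin{equation}\label{eq:pos}
\Psi(F)=\EE_x\int\Tr[FQ(x)]\,d\nu_x\ge0.
\end{equation}

\medskip\noindent\textit{Step Two: a lower bound on $\Psi(T_\tau P)$.}
Apply Item~1 and consider one term of the sum. Write $U=T_\delta B_i=U'+U''$, where $U'$ is the part of degree at most $k$. Use half of the time $\delta$ for~\eqref{eq:hyper} and the other half to damp the degrees above $k$. Since $2p\le1+e^\delta$, we obtain
\[
\|U''\|_{2p}\le e^{-\delta k/2}\|B_i\|_2\le\sqrt r\,e^{-\ell}.
\]
We have $U^2-U'^2=UU''+U''U-U''^2$ and $\|U(g)\|\le1$. Therefore $\|U^2-U'^2\|_p\le3re^{-\ell}$.

The function $U'$ is Hermitian, so $T_{t_i}(U'^2)$ is a positive semidefinite polynomial of degree at most $2k$, and~\eqref{eq:pos} applies to it. The remainder in~\eqref{eq:decomp} satisfies $\|E\|_p^2\le\|E\|_2^2\le\EE\Tr E\le re^{-\ell}$. Hence~\eqref{eq:psi} gives
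\begin{equation}\label{eq:lower}
\Psi(T_\tau P)\ge-2e^{2L}\big(3\ell re^{-\ell}+\sqrt{re^{-\ell}}\big)\ge-60Le^{-7L}-2e^{-5L/2}.
\end{equation}

\medskip\noindent\textit{Step Three: the value of $\Psi(T_\tau P)$.}
Write $1_{\cG}S=S-1_{\cG^c}S$. Since $T_\tau S$ has degree at most two in $g$,
\[
\Psi(T_\tau P)=\EE_x\int T_\tau S(\cdot,x)\,d\nu_x-\sum_{|\beta|\le2}\EE_g\big[\mu^{c_\beta}\,T_\tau(1_{\cG^c}h_\beta)\big].
\]
By~\eqref{eq:hyper}, $\|1_{\cG^c}h_\beta\|_2\le\|h_\beta\|_4\,\gamma(\cG^c)^{1/4}\le3e^{-5L}$. By~\eqref{eq:mu}, the last sum is then at most $6e^{-4L}$ in absolute value. Combining this with~\eqref{eq:lower} proves~\eqref{eq:planted}, because $60Le^{-7L}+2e^{-5L/2}+6e^{-4L}<1$.
\end{proof}

Our planted measures will be Gaussian. For these the kernels $\kappa_j$ have well-known closed forms.

\begin{lemma}[Gaussian kernels]\label{lem:kernel}
If $\nu_x=N(v_x,I)$, then $\kappa_j(x,x')=\langle v_x,v_{x'}\rangle^j/j!$. If $\nu_x=N(0,I+\Sigma_x)$ with $\Sigma_x\ge-I$, then for small $t>0$,
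\[
\sum_j\kappa_j(x,x')t^j=\det(I-t^2\Sigma_x\Sigma_{x'})^{-1/2}.
\]
\end{lemma}
\begin{proof}
Integrate the generating function $e^{\langle u,g\rangle-|u|^2/2}=\sum_\beta h_\beta(g)u^\beta/\sqrt{\beta!}$ against $\nu_x$. In the first case this gives $\widehat\nu_x(\beta)=v_x^\beta/\sqrt{\beta!}$, and the multinomial theorem applies.

In the second case the integral is $e^{\langle u,\Sigma_xu\rangle/2}$. So $\widehat\nu_x(\beta)$ vanishes for odd $|\beta|$, and is otherwise homogeneous of degree $|\beta|/2$ in $\Sigma_x$. For small $t$, the series is therefore the inner product in $L^2(\gamma)$ of the densities of $N(0,V)$ and $N(0,V')$, where $V=I+t\Sigma_x$ and $V'=I+t\Sigma_{x'}$. This Gaussian integral equals $\det(V+V'-VV')^{-1/2}$.
\end{proof}

\section{Classical communication}

\subsection{Backgrounds}

Wang, Xie and Duan~\cite{WXD18} gave semidefinite strong converse bounds on the classical capacity. Building on~\cite{WFT19}, Fang and Fawzi improved them to
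\[
\widehat\Upsilon_\alpha(\cN)=\min_{\cM\in\cV_\beta}\widehat D_\alpha(\cN\|\cM),\qquad\alpha\in(1,2].
\]
Here $\widehat D_\alpha$ is the geometric R\'enyi channel divergence, which dominates the channel relative entropy. The set $\cV_\beta$ is a semidefinite subset of the \emph{constant-bounded} maps. These are the completely positive maps $\cM$ for which some state $\sigma$ satisfies $\cM(\rho)\le\sigma$ for all states $\rho$. The later bounds of~\cite{FST22} use $D_\alpha^\#$ and several copies of the channel.

\subsection{Summary of results}

For large $d$, put $m=\lceil\ln^5d\rceil$ and $\eta=1/\ln d$. Let $G=(G_y)_{y\in\ZZ_d}$ consist of $m\times d$ matrices with independent standard complex Gaussian entries. Define
\begin{equation}\label{eq:povm}
X_y=\frac{1-\eta}{md}\,G_y^\dagger G_y,\qquad M_y=X_y+\frac1d\Big(I-\sum_zX_z\Big).
\end{equation}
Call $G$ \emph{regular} if every unit vector $\psi\in\CC^d$ satisfies
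\begin{equation}\label{eq:regular}
\sum_y\big(|G_y\psi|-\sqrt m\big)^2\le16\,d\ln d.
\end{equation}
Lemma~\ref{lem:regular} shows that $G$ is regular with probability at least $1-e^{-d}$, and that $(M_y)$ is then a measurement.

The channel $\cN_G$ has input $A=\CC^d\ox\CC^d$ and output $B=\CC^d$. It measures the first register in the standard basis to obtain $k$. It measures the second register with $(M_y)$ to obtain $y$, and it outputs $\ket{k+y}$. The shift by $k$ is the usual device for turning low output entropy into communication~\cite{Sho04}.

\begin{theorem}[Main result 1]\label{thm:classical}
Fix $\ve\in(0,\frac12)$ and let $d\ge d_0(\ve)$. Draw $G$ conditioned on being regular.
\begin{enumerate}
\item (Capacity): $C(\cN_G)\le1/\log d$.
\item (Geometric bound): $\widehat\Upsilon_\alpha(\cN_G)\ge\log d-O(\log\log d)$ for all $\alpha\in(1,2]$.
\item (An improvement): There is a semidefinite converse $f_0$ of size $O(d^3)$, independent of $G$, such that $f_0(\cN_G)\le\frac12\log d+O(\log\log d)$ with probability $1-o(1)$.
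\item (The limit): Let $n\ge1$. Let $f\ge\chi$ be a function on the channels from $A^n$ to $B^n$ that is semidefinite of size at most $\exp(d^{\ve/8})$. Then, outside an event of probability at most $\exp(-d^{\ve/8})$,
\[
\frac1nf(\cN_G^{\ox n})\ge\Big(\frac12-\ve\Big)\log d.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Since $C\ge\chi$, Item~4 applies to every semidefinite converse, weak or strong. Level $k$ of the hierarchy in~\cite[Appendix~B]{FF21a} has size $d^{O(k)}$ for these channels. For a fixed rational order, the $n$-letter bound of~\cite{FST22} has size $d^{O(n)}$. Item~4 therefore covers converses built from these, for levels and block lengths up to a constant multiple of $d^{\ve/8}/\log d$.
\end{remark}

\subsection{Detailed proofs}

Throughout, $d$ is sufficiently large. The first lemma is a standard random embedding estimate, of the kind used for uncertainty relations in~\cite{FHS13}.

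\begin{lemma}\label{lem:regular}
The tuple $G$ is regular with probability at least $1-e^{-d}$. If it is regular, then $(1-2\eta)I\le\sum_yX_y\le I$.
\end{lemma}
\begin{proof}
Let $\Xi(\psi)$ be the square root of the left side of~\eqref{eq:regular}, and let $\Xi$ be its maximum over unit vectors. For fixed $\psi$,
\[
\EE(|G_y\psi|-\sqrt m)^2\le\EE(|G_y\psi|^2-m)^2/m=1.
\]
Thus $\EE\,\Xi(\psi)\le\sqrt d$. Moreover $\Xi(\psi)$ is $1$-Lipschitz in the Frobenius norm of $G$, so it exceeds $3\sqrt{d\ln d}$ with probability at most $e^{-4d\ln d}$. A $1/d$-net has at most $(3d)^{2d}$ points. With probability at least $1-e^{-d}$, the bound $3\sqrt{d\ln d}$ therefore holds on the whole net.

View $G$ as an $md\times d$ matrix. The function $\Xi(\psi)$ is $\|G\|$-Lipschitz in $\psi$, and $\|G\|\le\sqrt{md}+\Xi$. Hence $\Xi\le3\sqrt{d\ln d}+(\sqrt{md}+\Xi)/d$, which implies~\eqref{eq:regular}.

For regular $G$, every unit vector satisfies $\big||G\psi|/\sqrt{md}-1\big|\le4\eta^2$. This gives the second claim.
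\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}, Item 1]
Let $u$ be the uniform distribution on $\ZZ_d$, and put $p_\psi(y)=\bra\psi M_y\ket\psi$. The channel is entanglement breaking, so $C=\chi$~\cite{Sho02}. Every output is a mixture of shifts of distributions $p_\psi$. Hence
\begin{equation}\label{eq:cap}
C(\cN_G)\le\max_\psi D(p_\psi\|u)=\log d-\min_\psi H(p_\psi).
\end{equation}
The distribution $p_\psi$ is a mixture of $u$ and $p(y)=|G_y\psi|^2/|G\psi|^2$. By~\eqref{eq:regular}, $|\sqrt p-\sqrt u|\le8\eta^2$. The ratio $(t\ln t-t+1)/(\sqrt t-1)^2$ extends continuously to $[0,\infty)$ and is $O(\ln t)$ at infinity. Since $p/u\le d$, we obtain
\[
D(p_\psi\|u)\le D(p\|u)\le O(\ln d)\,|\sqrt p-\sqrt u|^2=O(\eta^3).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Item 2]
Let $\Pi_y$ project onto the support of $X_y$, which has dimension at most $m$. Put $\ket0$ in the first input register and half of a maximally entangled state in the second. Test the reference and the output with $\sum_y\Pi_y^{\mathsf T}\ox\proj y$.

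Under $\cN_G$ the test accepts with probability $\frac1d\sum_y\Tr\Pi_yM_y\ge\frac1d\sum_y\Tr X_y\ge1-2\eta$. Under a constant-bounded map $\cM$, its weight is
\[
\frac1d\sum_y\bra y\cM(\proj0\ox\Pi_y)\ket y\le\frac md\sum_y\bra y\sigma\ket y=\frac md.
\]
Data processing gives $\widehat D_\alpha(\cN_G\|\cM)\ge D(\cN_G\|\cM)\ge(1-2\eta)\log(d/m)-1$.
\end{proof}

\begin{proof}[Proof of Item 3]
We write the coherence bound of compressed sensing as an SDP. Put $a=5/m$ and $b=5\sqrt{(\ln d)/d}$. Consider the measurements $(M_y)$ on $\CC^d$ for which there are $d\times d$ matrices $Y_{yz}$ with
\[
\begin{pmatrix}I&(M_z)_z\\(M_y)_y&(Y_{yz})_{y,z}\end{pmatrix}\ge0,\qquad Y_{yy}\le aM_y,\qquad Y_{yz}+Y_{zy}\le b(M_y+M_z)\quad(y\ne z).
\]
Let $\cK$ be the set of channels built from these measurements in the same way as $\cN_G$. It has a representation of size $O(d^3)$.

For $W\subseteq\ZZ_d$, write $M_W=\sum_{y\in W}M_y$. Taking a Schur complement gives
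\[
M_W^2\le\sum_{y,z\in W}Y_{yz}\le(a+b|W|)M_W,
\]
so $\|M_W\|\le a+b|W|$. The set $\{y\mid p_\psi(y)>b/a\}$ has at most $a/b$ elements, and therefore has probability at most $2a$. Thus $H(p_\psi)\ge(1-2a)\log(a/b)$. As in~\eqref{eq:cap}, every channel in $\cK$ has capacity at most
\[
R_0=\log d-(1-2a)\log(a/b)=\tfrac12\log d+O(\log\log d).
\]
Set $f_0=R_0$ on $\cK$ and $f_0=\log d$ elsewhere. This is a semidefinite converse of size $O(d^3)$.

It remains to show that $\cN_G\in\cK$ with probability $1-o(1)$. Conditioning on regularity changes probabilities by $o(1)$, so we ignore it. With probability $1-o(1)$ we have $\|G_y\|\le2\sqrt d$ for all $y$. Given $G_z$ with this property, each entry of $G_yG_z^\dagger$ with $y\ne z$ is complex Gaussian with variance at most $4d$. A union bound shows that, with probability $1-o(1)$, all these entries have modulus at most $4\sqrt{d\ln d}$.

Let $V_y$ be $G_y/\sqrt{md}$ stacked on $I/\sqrt d$. Then $M_y\le V_y^\dagger V_y$, and on the above event
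\[
\|V_y\|^2\le\frac4m+\frac1d\le a,\qquad\|V_yV_z^\dagger\|\le4\sqrt{\frac{\ln d}{d}}+\frac4{\sqrt{md}}+\frac1d\le b.
\]
It follows that $\|M_y\|\le a$ and $\|M_y^{1/2}M_z^{1/2}\|\le b$. Hence $Y_{yz}=M_yM_z$ is feasible.
\end{proof}

\begin{proof}[Proof of Item 4]
Put
\[
R=\big(\tfrac12-\ve\big)\log d,\qquad q=d^{1/2-9\ve/10},\qquad L=\lceil d^{\ve/8}\rceil+1.
\]
Let $s$ be the size of $f$, and let $\cK_{nR}$ be as in Definition~\ref{def:sdp}. Let $\cG_0$ be the semialgebraic set of regular $G$ with $\cN_G^{\ox n}\in\cK_{nR}$. It contains every regular $G$ for which the claimed inequality fails. It suffices to prove that $\gamma(\cG_0)<e^{-L}$, since conditioning on regularity at most doubles this probability. Suppose to the contrary that $\gamma(\cG_0)\ge e^{-L}$.

\medskip\noindent\textit{Step One: linear inequalities from codes.}
Let $x=(\psi,W)$, where $\psi\in\CC^d$ is a unit vector and $W\subseteq\ZZ_d$. Let $w$ be the probability distribution on $\ZZ_d$ that is proportional to $q$ on $W$ and to $1$ elsewhere.

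Given a channel $\cL$ from $A^n$ to $B^n$, draw $k\in\ZZ_d^n$ uniformly and send $\bigotimes_i(\ket{k_i}\ox\psi)$. Measure the output in the standard basis to obtain $z\in\ZZ_d^n$. For each $z$, the function $k\mapsto\prod_iw(z_i-k_i)$ is a probability distribution. Hence $H(k|z)\le-\sum_i\EE\log w(z_i-k_i)$. For $\cL\in\cK_{nR}$, Holevo's bound gives
\[
\frac1n\sum_i\EE\log\big(d\,w(z_i-k_i)\big)\le\frac1nI(k:z)\le\frac1n\chi(\cL)\le R.
\]
The left side is linear in $\cL$. At $\cL=\cN_G^{\ox n}$, the slack in this inequality is
\[
S_0(G,x)=R+\log\Big(1+\frac{(q-1)|W|}{d}\Big)-(\log q)\bra\psi M_W\ket\psi.
\]
By Lemma~\ref{lem:fact}, $S_0$ has a factorization of size $s+1$ for $G\in\cG_0$. Through~\eqref{eq:povm}, we regard $S_0$ as a quadratic polynomial defined for all $G$.

\medskip\noindent\textit{Step Two: enlarging $\cG_0$.}
Let $\cG$ be the set of points at distance less than $10\sqrt L$ from $\cG_0$. By~\eqref{eq:maurey}, $\gamma(\cG)\ge1-e^{-24L}$. For $G'\in\cG$, choose semialgebraically some $G\in\cG_0$ within this distance. Put $H=G'-G$, so that $\|H\|_F^2\le100L$. Use primes for the matrices~\eqref{eq:povm} built from $G'$. With $c=d^{-1/4}$, define
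\[
\Theta_y=cX_y+\frac{2}{cmd}H_y^\dagger H_y,\qquad\Delta_y=\Theta_y+\frac1d\sum_z\Theta_z.
\]
Then $\pm(X'_y-X_y)\le\Theta_y$, and so $\pm(M'_y-M_y)\le\Delta_y$. Moreover
\[
\Big\|\sum_y\Delta_y\Big\|\le2c+\frac{400L}{cmd}\le\frac1{\log q}.
\]
Put $S=S_0+1$. We have the identity
\begin{align*}
S(G',x)={}&S_0(G,x)+\bra\psi\Big(I-(\log q)\sum_y\Delta_y\Big)\ket\psi\\
&+(\log q)\sum_{y\notin W}\bra\psi\Delta_y\ket\psi+(\log q)\sum_{y\in W}\bra\psi(\Delta_y-M'_y+M_y)\ket\psi.
\end{align*}
Each term after the first pairs a positive matrix depending on $G'$ with one of $\proj\psi$, $1_{y\notin W}\proj\psi$ and $1_{y\in W}\proj\psi$. So on $\cG$ the function $S$ has a factorization of size $s+1+d(2d+1)\le e^L$. Its values on $\cG$, and the number and magnitude of its Hermite coefficients, are bounded by polynomials in $d$. Thus $S$ and $\cG$ satisfy the hypotheses of Theorem~\ref{thm:tech}, Item~2.

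\medskip\noindent\textit{Step Three: planting a code.}
Choose $\psi$ uniformly, and put each $y$ in $W$ independently with probability $1/q$. Write $a_y=q1_W(y)-1$. Let $\nu_x$ be the law of the matrices
\[
G_y\big(I-\proj\psi\big)+\sqrt{1+a_y}\,G_y\proj\psi,\qquad y\in\ZZ_d,
\]
where $G\sim\gamma$. This is a block version of a sparse vector planted in a random subspace. Related low-degree computations appear in~\cite{DKWB21,MW21}.

Put $\zeta=|\langle\psi,\psi'\rangle|^2$ and $b_y=a_ya'_y$. For each row of $G_y$, the covariance perturbation is $a_y$ times the real rank-two projector onto $\CC\bra\psi$. The product of the projectors for $\psi$ and $\psi'$ has the eigenvalue $\zeta$ twice, and its other eigenvalues vanish. Lemma~\ref{lem:kernel} gives
\[
\sum_j\kappa_j(x,x')t^j=\prod_y(1-t^2\zeta b_y)^{-m}.
\]
So the odd kernels vanish, and $\kappa_{2i}=\zeta^ie_i$, where $e_i$ is the coefficient of $v^i$ in $\prod_y(1-vb_y)^{-m}$.

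The $b_y$ are independent of each other and of $\zeta$. They satisfy $\EE b_y=0$, $\EE b_y^2\le q^2$ and $|b_y|\le q^2$. Let $v$ be complex with $|v|=1/(4mq\sqrt d)$. Then $m|vb_y|\le\frac14$. We use $-\ln|1-\xi|\le\operatorname{Re}\xi+|\xi|^2$ for $|\xi|\le\frac12$, and $e^t\le1+t+t^2$ for $|t|\le1$. These give
\[
\EE|1-vb_y|^{-m}\le1+3m^2|v|^2q^2=1+\frac3{16d}.
\]
Cauchy's formula on this circle now gives $\EE|e_i|\le2(4mq\sqrt d)^i$. Together with~\eqref{eq:overlap},
\[
\EE|\kappa_{2i}|\le\big(8imq/\sqrt d\big)^i\qquad(i\ge1).
\]
The model is therefore $\Lambda$-hidden with $\Lambda=\sqrt d/(4mq)=d^{9\ve/10}/(4m)$. Since $\frac9{10}>\frac78$, Theorem~\ref{thm:tech} applies with $\tau=\eta$.

\medskip\noindent\textit{Step Four: the contradiction.}
Integrating $T_\tau S$ against $\nu_x$ is the same as integrating $S$ against the Gaussian law with $a_y$ replaced by $e^{-2\tau}a_y$. Under that law, $\bra\psi M_y\ket\psi$ has mean
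\[
\frac1d\Big[1+(1-\eta)e^{-2\tau}\Big(a_y-\frac1d\sum_za_z\Big)\Big].
\]
We have $\EE[1_W(y)a_z]=(1-1/q)\delta_{yz}$. After averaging over $W$, the mean of $\bra\psi M_W\ket\psi$ is thus at least
\[
(1-\eta)e^{-2\tau}(1-1/q)(1-1/d)\ge1-4\eta.
\]
By Jensen's inequality, the second term of $S_0$ has mean at most $1$. Hence
\[
\EE_x\int T_\tau S(\cdot,x)\,d\nu_x\le R+2-(1-4\eta)\log q=-\frac{\ve}{10}\log d+O(1).
\]
For large $d$ this contradicts~\eqref{eq:planted}.
\end{proof}

\section{Private communication}

\subsection{Backgrounds}

Fang and Fawzi bound the unassisted private capacity by
\[
\widehat E_\alpha(\cN)=\sup_\phi\inf_\sigma\widehat D_\alpha\big((\mathrm{id}\ox\cN)(\phi)\,\big\|\,\sigma\big),
\]
where $\phi$ ranges over pure inputs and $\sigma$ over subnormalized separable states. They bound the two-way assisted private capacity by the Sigma-information $\widehat E_{\alpha,\Sigma}$, the geometric channel divergence to the entanglement-breaking subchannels.

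Let $\widehat D_1$ be the Belavkin--Staszewski relative entropy, and define $\widehat E_1$ by the formula above. For $\alpha\in(1,2]$, monotonicity in the order and the results of~\cite{FF21a} give
\[
\widehat E_1\le\widehat E_\alpha\le\widehat E_{\alpha,\Sigma}\le E_{\max}.
\]
All four quantities vanish on entanglement-breaking channels. To obtain a valid SDP bound in large dimension, one might restrict the minimization in $\widehat E_{\alpha,\Sigma}$ to a semidefinite subset. This produces a semidefinite function that dominates $\widehat E_1$.

\subsection{Summary of results}

\begin{theorem}[Main result 2]\label{thm:private}
Fix $\ve\in(0,\frac12)$ and let $d\ge d_0(\ve)$. Let $f\ge\widehat E_1$ be a function on the channels with input dimension $d$ and output dimension $d^2(d+1)$. If $f$ is semidefinite of size at most $\exp(d^{\ve/8})$, then some entanglement-breaking channel $\cN$ satisfies
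\[
f(\cN)\ge\Big(\frac12-\ve\Big)\log d.
\]
\end{theorem}

The roles in Theorem~\ref{thm:tech} are now reversed. The Gaussian instance describes an inequality, and the planted parameter describes a channel. The planted model is a spiked tensor of order three~\cite{MR14}, whose low-degree analysis is standard~\cite{KWB19}.

\subsection{Detailed proofs}

We first derive a linear lower bound on $\widehat D_1$. The proof uses Matsumoto's reverse test~\cite{Mat13}.

\begin{lemma}\label{lem:witness}
Let $\rho$ be a state and $\sigma$ a subnormalized state. Let $\theta,\Gamma>0$, and let $K$ be a matrix with $\Tr\sigma K^\dagger K\le\theta^22^{-\Gamma}$. Then
\[
\Gamma\Big(\Tr\rho\,(K+K^\dagger-K^\dagger K)-2\theta\Big)\le\widehat D_1(\rho\|\sigma)+1.
\]
\end{lemma}
\begin{proof}
We may assume that $\rho$ is supported on the support of $\sigma$. On that support, diagonalize $\sigma^{-1/2}\rho\sigma^{-1/2}=\sum_it_i\proj{e_i}$. Put $q_i=\bra{e_i}\sigma\ket{e_i}$, $p_i=t_iq_i$ and $v_i=\sigma^{1/2}e_i/\sqrt{q_i}$. The $v_i$ are unit vectors, and
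\[
\rho=\sum_ip_i\proj{v_i},\qquad\sigma=\sum_iq_i\proj{v_i},\qquad\widehat D_1(\rho\|\sigma)=\sum_ip_i\log\frac{p_i}{q_i}.
\]
Let $W=\{i:|Kv_i|\ge\theta\}$. Markov's inequality gives $q(W)\le2^{-\Gamma}$. The log-sum inequality then gives $\Gamma p(W)\le\widehat D_1(\rho\|\sigma)+1$. Finally,
\[
\bra{v_i}(K+K^\dagger-K^\dagger K)\ket{v_i}\le2|Kv_i|-|Kv_i|^2.
\]
The right side is at most $1$ on $W$ and at most $2\theta$ elsewhere. Averaging with the weights $p_i$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:private}]
Put $R=(\frac12-\ve)\log d$ and $L=\lceil d^{\ve/8}\rceil+1$. Suppose that $f<R$ on all entanglement-breaking channels, so that they all lie in $\cK_R$. Set
\[
\theta=\frac1{\ln d},\qquad\lambda^2=d^{(3-\ve)/2},\qquad c=\frac{\sqrt\theta\,\lambda}{e},\qquad\Gamma=\log\frac{c^2\theta^2}{100d}=\frac{1-\ve}2\log d-O(\log\log d).
\]
Write the output space as $\CC^{d^2}\ox\CC^{d+1}$. The basis of the first factor is labelled by the $d^2$ Weyl unitaries $U$ on $\CC^d$. The second factor has basis $\ket0,\dots,\ket d$. Let $\omega_{\cL}$ denote the normalized Choi state of a channel $\cL$.

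\medskip\noindent\textit{Step One: random inequalities.}
Let $G_1,\dots,G_d$ be independent $d\times d$ standard complex Gaussian matrices. Let $\cG$ be the set of $G$ such that $|\sum_kv_k\langle u',G_ku\rangle|\le10\sqrt d$ for all unit vectors $u,u',v\in\CC^d$. The maximum of this form is at most twice its maximum over three $\frac16$-nets. Hence $\gamma(\cG^c)\le13^{6d}e^{-25d}\le e^{-20L}$. Define
\[
K_G=\frac1c\sum_U\sum_{k=1}^dUG_kU^\dagger\ox\proj U\ox\ket0\!\bra k,\qquad Z_G=K_G+K_G^\dagger-K_G^\dagger K_G.
\]
For $G\in\cG$ and a unit product vector $\xi=u\ox\sum_U\ket U\ox v_U$, we have
\[
|K_G\xi|^2=\frac1{c^2}\sum_U\Big|\sum_{k=1}^d(v_U)_kG_kU^\dagger u\Big|^2\le\frac{100d}{c^2}=\theta^22^{-\Gamma}.
\]
So Lemma~\ref{lem:witness} applies to every subnormalized separable $\sigma$. If $\cL\in\cK_R$, then $\widehat E_1(\cL)\le R$, and therefore
\begin{equation}\label{eq:privineq}
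R+1+\Gamma\big(2\theta-\Tr Z_G\,\omega_{\cL}\big)\ge0\qquad(G\in\cG).
\end{equation}

\medskip\noindent\textit{Step Two: entanglement-breaking channels.}
Let $x=(a,b)$ be a pair of unit vectors in $\CC^d$. Put $\varphi_b=\sqrt{1-\theta}\,\ket0+\sqrt\theta\sum_kb_k\ket k$. Let $\cN_x$ perform the measurement with elements $\frac1d(U\proj aU^\dagger)^{\mathsf T}$ and output $\ket U\ox\varphi_b$. This channel is entanglement breaking, and
\[
\omega_{\cN_x}=\frac1{d^2}\sum_UU\proj aU^\dagger\ox\proj U\ox\proj{\varphi_b}.
\]
Writing $\phi=\sum_kb_kG_ka$, we find
\begin{equation}\label{eq:Z}
\Tr Z_G\,\omega_{\cN_x}=\frac{2\sqrt{\theta(1-\theta)}}{c}\operatorname{Re}\langle a,\phi\rangle-\frac\theta{c^2}|\phi|^2.
\end{equation}
Let $S(G,x)$ be the left side of~\eqref{eq:privineq} at $\cL=\cN_x$. It is quadratic in $G$. By Lemma~\ref{lem:fact}, it has a factorization of size at most $e^L$ on $\cG$. Its values on $\cG$, and the number and magnitude of its Hermite coefficients, are bounded by polynomials in $d$.

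\medskip\noindent\textit{Step Three: planting.}
Choose $a$ and $b$ independently and uniformly. Let $\nu_x$ be the law of $(G_k+\lambda\bar b_k\proj a)_k$, where $G\sim\gamma$. By Lemma~\ref{lem:kernel},
\[
\kappa_j(x,x')=\frac1{j!}\Big(2\lambda^2|\langle a,a'\rangle|^2\operatorname{Re}\langle b,b'\rangle\Big)^j.
\]
By~\eqref{eq:overlap} and the Cauchy--Schwarz inequality,
\[
\EE|\kappa_j|\le\frac{(2\lambda^2)^j}{j!}\Big(\frac{j!}{d^j}\Big)^{3/2}\le\Big(\frac{4\lambda^4j}{d^3}\Big)^{j/2}.
\]
So the model is $\Lambda$-hidden with $\Lambda=d^\ve/4$, and Theorem~\ref{thm:tech} applies with $\tau=1$.

Applying $T_1$ replaces $\lambda$ by $\lambda/e$ in the planted law. Under the resulting law, $\phi$ is $(\lambda/e)a$ plus a standard complex Gaussian vector. The mean of~\eqref{eq:Z} is therefore
\[
2\sqrt{1-\theta}-1-e^2d/\lambda^2\ge1-3\theta.
\]
Consequently
\[
\EE_x\int T_1S(\cdot,x)\,d\nu_x\le R+1-(1-5\theta)\Gamma=-\frac\ve2\log d+O(\log\log d).
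\]
For large $d$ this contradicts~\eqref{eq:planted}.
\end{proof}

\section{Conclusions}

On a random measurement channel of vanishing capacity, the geometric R\'enyi bound on the classical capacity can be halved by a polynomial-size SDP. Lowering it by a further $\ve\log d$ requires size more than $\exp(d^{\ve/8})$, whatever divergence, set of useless maps or block length is used. The geometric bounds on the private capacity likewise have no small semidefinite upper approximation with error $o(\log d)$.

Several questions remain. The constant $\frac12$ in Theorem~\ref{thm:classical} is optimal for our ensemble, but other channels might force an error of $(1-o(1))\log d$. We have not optimized the exponent $\ve/8$. Our results limit SDPs in the sense of Definition~\ref{def:sdp}, and say nothing about other algorithms. Theorem~\ref{thm:private} leaves room for semidefinite converses on the private capacity that do not dominate $\widehat E_1$. Finally, we prove no analogue for the two-way assisted quantum capacity or for magic state generation.

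\end{document}
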